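# Provably Efficient Learning of the Multi-Agent Pareto Frontier with Doubly Logarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cooperative multi-agent MDP, one policy Pareto-dominates another if it is at least as good for every agent from every initial state. We ask whether the resulting frontier can be learned in linear multi-agent MDPs with a number of samples independent of the number of states. Although the frontier consists of Markov policies, a learner that returns Markov policies cannot do this. It becomes possible when the returned policies carry memory between steps. For fixed dimension, horizon, and numbers of agents and actions, $\Theta(\log\log(1/\varepsilon))$ bits are necessary and sufficient for accuracy $\varepsilon$. With that much memory, $\widetilde O(\varepsilon^{-2})$ simulator queries suffice. For nonnegative models of dimension $d$ with at least $2(d-1)$ agents, the threshold is $(d-1)\log_2\log(1/\varepsilon)+O(1)$ bits.

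## 1 Introduction

Cooperating agents often receive different rewards, so that no policy is best for all of them. Dubey and Pentland (2021) studied this problem in linear multi-agent MDPs. They defined Pareto domination by comparing values at *all* initial states, and set the goal of recovering the undominated policies. Their algorithm draws a weight vector and maximizes the weighted sum of the agents' values.

Under their definition, however, a Pareto-optimal policy may favor one agent from one initial state and a different agent from another. Fixed weights can miss such policies even when the set of value functions is convex. The later guarantees known to us fix either the initial state or the weights used by each policy. This leaves the following question: *can the whole frontier be learned at a cost independent of the number of states, and what kind of policy must the learner return?*

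**Contributions.** The answer depends on how much the returned policy remembers during an episode. We measure this by its number $K$ of memory states. Let $d$ be the dimension of the transition features, $M$ the number of agents and $H$ the horizon.

We first show that memory is necessary. Let $k=\min\{d-1,\lfloor M/2\rfloor\}$. Unless $K=\Omega(\log^k(1/\varepsilon))$, the sample complexity grows linearly with the number of states (Theorem 1). Thus no fixed amount of memory works at every accuracy, even for $d=M=H=2$.

We then give an algorithm, `ParetoMem`, that covers the whole frontier using $\widetilde O(d^3(d+M)H^5/\varepsilon^2)$ transition samples. Its number of memory states is polylogarithmic in $1/\varepsilon$ (Theorem 2). For nonnegative models it uses $O(\log^{d-1}(1/\varepsilon))$ states, which matches the lower bound when $M\ge2(d-1)$. In contrast, competing with policies that themselves have memory can require $\Omega(\varepsilon^{-1/2})$ states (Proposition 1).

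These results are statistical. The algorithm uses a simulator and is not computationally efficient.

## 2 Related Work

**Cooperative Reinforcement Learning with Function Approximation.** Single-agent linear MDPs are learnable with Markov policies, at a cost independent of the number of states (Jin et al., 2020). Dubey and Pentland (2021) introduced parallel and multi-agent versions. Min et al. (2023), Hsu et al. (2024) and Liang et al. (2026) improved communication and exploration in the parallel version, where agents do not trade off their rewards.

**Multi-Objective Reinforcement Learning.** Wu et al. (2021) learn policies for all linear preferences. Lu et al. (2023) study convexity and the relations among notions of Pareto optimality. Qiu et al. (2024) traverse the frontier of stochastic policies at a fixed initial state with $\widetilde O(\varepsilon^{-2})$ samples. Closest to our access model, Wang (2026) gives near-minimax simulator bounds for tabular MDPs that hold for all weights and all initial states. There, each policy optimizes one weight vector, and Markov policies suffice. Our guarantee also covers trade-offs that vary with the initial state.

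**Improper Learning.** In multi-distribution learning, restricting the output to the comparison class increases the sample complexity by a polynomial factor (Zhang et al., 2024; see also Larsen et al., 2024). In our problem the corresponding restriction rules out every bound independent of the number of states.

**Forecasting and Coresets.** We describe continuation policies by promised values, as in Abreu et al. (1990). Our forecasting step applies defensive forecasting (Vovk et al., 2005), outcome indistinguishability (Dwork et al., 2021) and exponential weights over tests (Lee et al., 2022). The memory bound uses sensitivities (Langberg and Schulman, 2010) and a coreset construction for projective clustering (Edwards and Varadarajan, 2005; Varadarajan and Xiao, 2012). To our knowledge, the compression result in Lemma 1 and the lower bound are new.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\Delta^M$ for the probability simplex in $\mathbb R^M$. The order $\succeq$ is coordinatewise. A scalar added to a vector is added to every coordinate. A *decision rule* $\rho$ maps states to distributions over joint actions, and $Q(x,\rho)=\sum_a\rho(a|x)Q(x,a)$.

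## 3 Pareto Frontiers in Multi-agent MDPs

### 3.1 Linear Multi-agent MDPs

There are $M$ agents, a finite but arbitrarily large state space $\mathcal S$, and a finite joint action space $\mathcal A$. Rewards $r_h(x,a)\in[0,1]^M$ are deterministic. A policy $\pi$ has vector-valued value functions $V_h^\pi$ and $Q_h^\pi$.

**Definition 1** (Linear MMDP; Dubey and Pentland, 2021). There are known features $\phi_m(x,a)\in\mathbb R^{d_1}$ and $\phi(x,a)\in\mathbb R^d$, and unknown $\theta_h$ and $\mu_h$, such that
$$r_{m,h}(x,a)=\langle\phi_m(x,a),\theta_h\rangle,\qquad \mathbb P_h(x'|x,a)=\langle\phi(x,a),\mu_h(x')\rangle .$$
We assume that the vectors $\phi(x,a)$ span $\mathbb R^d$. The model is *nonnegative* if all $\phi(x,a)$ and $\mu_h(x')$ have nonnegative entries, as in tabular and soft state aggregation models.

Our $d$ is their $d_2$. A simulator query $(h,x,a)$ returns $r_h(x,a)$ and a draw from $\mathbb P_h(\cdot|x,a)$.

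We say that $\widehat\pi$ *$\varepsilon$-dominates* $\pi$ if $V_1^{\widehat\pi}(x)\succeq V_1^\pi(x)-\varepsilon$ for all $x\in\mathcal S$. The frontier $\Pi^\star$ consists of the Markov policies whose value functions are maximal under $0$-domination. By compactness, every Markov policy is dominated by a member of $\Pi^\star$. Covering $\Pi^\star$ is therefore the same as covering all Markov policies.

**Definition 2** (Controller). A *$K$-state controller* has a memory $c_h\in[K]$, with $c_1=1$. At step $h$ it draws $(a_h,c_{h+1})$ from a distribution that depends on $(h,x_h,c_h)$.

A controller carries $\log_2K$ bits between steps, and $K=1$ gives the Markov policies. The agents may use fresh shared randomness within each step.

**Definition 3** (Certified cover). A *certified $\varepsilon$-cover* is a set of pairs $(\widehat\pi,\widehat v)$, with $\widehat v:\mathcal S\to\mathbb R^M$, such that:

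1. every pair satisfies $V_1^{\widehat\pi}(x)\succeq\widehat v(x)$ for all $x$;
2. for every Markov policy $\pi$, some pair satisfies $\widehat v(x)\succeq V_1^\pi(x)-\varepsilon$ for all $x$.

The certificates $\widehat v$ let a user select a policy. They also rule out the trivial solution of listing every policy.

Fix $d,d_1,M,H$ and $|\mathcal A|$. Let $K^\star(\varepsilon)$ be the least $K$ for which some learner returns a certified $\varepsilon$-cover of $K$-state controllers on every instance, with probability at least $2/3$, using a number of queries bounded independently of $|\mathcal S|$. Define $K_+^\star(\varepsilon)$ in the same way for nonnegative models.

**Remark 1** (Access model). A guarantee at every initial state needs some control over where samples come from. An environment that chooses initial states can withhold one whose features lie outside the span of all observed features. Our lower bound allows a simulator, so it also applies to episodic interaction.

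### 3.2 Warm Up: A Hidden Coloring

Take $d=M=H=2$ and secretly color each of many states red or blue. One initial state leads to a uniformly random red state, and another to a uniformly random blue state. The action at step 2 decides which agent receives a unit reward.

Paying agent 1 on red and agent 2 on blue gives values $(1,0)$ and $(0,1)$ from the two initial states. A Markov policy that approaches both must identify the colors of most states. A controller needs only one bit, recording where it started.

One might expect a fixed number of bits to suffice whenever $d$ is fixed. This fails once the initial states mix the colors in very different proportions.

### 3.3 Lower Bounds

**Theorem 1** (Memory is necessary). *Let $k\ge1$, $s\ge2$ and $B\ge32\ln(4ks^{k+1})$ be integers, and let $\varepsilon\le(4k)^{-6s}$. There is a family of nonnegative linear MMDPs with common features and rewards, and with*
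$$d=k+1,\quad M=2k,\quad H=|\mathcal A|=2,\quad|\mathcal S|\le s^k+4ksB,$$
*for which the following holds. Any learner that makes at most $B/4$ queries and returns controllers with fewer than $s^k$ states fails, on some member of the family, to return a certified $\varepsilon$-cover with probability at least $1/2$.*

**Remark 2** (Convexity). In this family, $V_1^\pi$ is affine in the second decision rule, so the set of Markov value functions is convex. The proof nevertheless exhibits a policy that no color-blind Markov policy $\varepsilon$-dominates. Greedy policies for fixed weights, with fixed tie-breaking, are color-blind. Convexity therefore does not make scalarization sufficient for recovering $\Pi^\star$.

The next result shows why a doubly logarithmic upper bound must use the fact that the competing policies are Markov.

**Proposition 1** (Competing with memory). *For every $s\ge2$, there are a known linear MMDP with $d=1$ and $M=H=|\mathcal A|=2$, and a controller, such that no controller with fewer than $s$ states $\varepsilon$-dominates it for $\varepsilon\le1/(16s^2)$.*

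## 4 `ParetoMem` for Linear Multi-agent MDPs

Throughout, $\varepsilon\in(0,1]$ and $\eta=\varepsilon/(11H^2)$. At most $d_1$ queries per step determine all rewards, so we treat rewards as known.

### 4.1 Promised Values

Choose state-action pairs $z_1,\dots,z_d$ whose features form a barycentric spanner (Lemma 6), and change coordinates so that $\phi(z_j)=e_j$. Then $\mu_{h,j}=\mathbb P_h(\cdot|z_j)$. The convex hull $\mathcal Z$ of all features lies in $[-1,1]^d$, and $\langle\phi,\mathbf 1\rangle=1$ on $\mathcal Z$.

A Markov policy satisfies
$$Q_h^\pi=r_h+(W_h^\pi)^\top\phi,\qquad W_h^\pi=\sum_x\mu_h(x)V_{h+1}^\pi(x)^\top\in[0,H]^{d\times M}.$$
Let $\mathcal G$ be the set of matrices in $[0,H]^{d\times M}$ whose entries are multiples of $H\eta/d$. A *promise* is a sequence $W_1,\dots,W_{H-1}\in\mathcal G$, with $W_H=0$. Define $Q_h^W$ as $r_h+W_h^\top\phi$, clipped coordinatewise to $[0,H]$.

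Keeping a promise at step $h$ is a one-step problem, with payoff $Q=Q_{h+1}^W/H$ and target $W=W_h/H$. For a decision rule $\rho$, put
$$T(\rho)=\sum_x\mu_h(x)Q(x,\rho)^\top\in[0,1]^{d\times M}.$$
The expected payoff of $\rho$ after a transition with feature $\phi$ is $T(\rho)^\top\phi$. We call $(Q,W)$ *attainable* if a single decision rule $\pi$ satisfies
$$T(\pi)^\top\phi\succeq W^\top\phi-2\eta\qquad\text{for all }\phi\in\mathcal Z.\tag{1}$$

We use three finite sets.

- Let $\kappa=\eta/(4d)$. Take an $\eta/2$-net of $\mathcal Z$ in $\ell_1$ and apply $\phi\mapsto(1-\kappa)\phi+\kappa\mathbf 1/d$. The result $\mathcal N\subset\mathcal Z$ is an $\eta$-net of size at most $(5d/\eta)^d$.
- $\Psi$ is the set of averages of at most $d$ points of $\mathcal N$.
- $\mathcal U\subset\Delta^M$ is an $\eta/d$-net in $\ell_1$, of size at most $(3d/\eta)^M$.

### 4.2 Best-of-Two Rules

Let $\mathcal C=\{y:\langle\phi,y\rangle\ge0\text{ for all }\phi\in\mathcal Z\}$. For nonnegative models, take instead the original nonnegative orthant, written in the new coordinates; this cone has $d$ generators. In both cases $\mathcal C\subset\mathbb R_+^d$ is known, contains every $\mu_h(x)$, and satisfies
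$$\frac\kappa d\langle\mathbf 1,y\rangle\le\langle\psi,y\rangle\le\langle\mathbf 1,y\rangle\qquad(\psi\in\Psi,\ y\in\mathcal C).\tag{2}$$

A *forecast* is an element of the compact convex set
$$\mathcal Y=\Big\{y=(y_a)_{a\in\mathcal A}:\ y_a\in\mathcal C,\ \langle\mathbf 1,\bar y\rangle=1\Big\},\qquad\bar y=\sum_ay_a .$$
It guesses both the direction of $\mu_h(x)$ and the competing policy's action at $x$. After a transition with feature $\phi$, the guessed probability of action $a$ is proportional to $\langle\phi,y_a\rangle$.

Given a payoff table $Q_x=Q(x,\cdot)$ and a forecast $y$, the *best-of-two rule* with parameters $(\psi,u)\in\Psi\times\mathcal U$ draws $a,a'$ independently, with probabilities proportional to $\langle\psi,y_a\rangle$. It plays $a$ if $u^\top Q_x(a)\ge u^\top Q_x(a')$, and $a'$ otherwise. Denote its expected payoff by $q_{\psi,u}(Q_x,y)\in[0,1]^M$. By (2), this is continuous in $y$.

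Choosing the better draw gains an amount proportional to the spread of the payoffs. Using slightly wrong sampling odds loses a small multiple of the same spread. The odds therefore need to be remembered only up to a constant factor. The following lemma, our main technical result, turns this observation into a memory bound.

**Lemma 1** (Compression). *Let $L=2+\ln(dMH|\mathcal A|/\varepsilon)$. There is an integer $K$, depending only on $d,M,|\mathcal A|,\eta$, with*
$$\log K=O\big((d+M)(dM\log L+\log|\mathcal A|)\big),\tag{3}$$
*for which the following holds. Take finitely many types $\tau$, with payoffs $Q_\tau:\mathcal A\to[0,1]^M$, forecasts $y_\tau\in\mathcal Y$, and weights $\omega_\tau\ge0$ of total at most $d$. Then there are $K$ pairs $(\psi,u)\in\Psi\times\mathcal U$ such that, for every $(\phi,\upsilon)\in\mathcal N\times\mathcal U$, one of them satisfies*
$$\sum_\tau\omega_\tau\langle\phi,\bar y_\tau\rangle\,\upsilon^\top q_{\psi,u}(Q_\tau,y_\tau)\ \ge\ \sum_\tau\omega_\tau\sum_a\langle\phi,y_{\tau,a}\rangle\,\upsilon^\top Q_\tau(a)-\eta.\tag{4}$$
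*For nonnegative models, one can take $K\le C(d,M,|\mathcal A|)\,L^{d-1}$.*

### 4.3 Algorithm Design

We cannot estimate $\mu_h(x)$ at individual states. Instead we construct forecasts that pass a finite collection of tests.

A *sample* is a pair $(j,x)$, with $j$ uniform on $[d]$ and $x\sim\mu_{h,j}$. It costs one query. For $\phi\in\mathcal N$, $m\in[M]$ and $(\psi,u)\in\Psi\times\mathcal U$, define
$$\ell_{\phi,m}(j,x,y)=(W^\top\phi)_m-d\sum_a\langle\phi,y_a\rangle Q(x,a)_m,$$
$$\ell_{\phi,m,\psi,u}(j,x,y)=d\,\langle\phi,\bar y-e_j\rangle\,q_{\psi,u}(Q_x,y)_m .$$
The first kind checks that the guessed competitor meets the target. The second checks that the forecasts do not overvalue a best-of-two rule. All tests take values in $[-2d,2d]$. Let $N$ be their number.

Given a distribution $\lambda$ on the tests, put
$$F_{x,y}(y')=\sum_{\phi,m}\lambda_{\phi,m}\sum_a\langle\phi,y'_a\rangle Q(x,a)_m-\sum_{\phi,m,\psi,u}\lambda_{\phi,m,\psi,u}\langle\phi,\bar y'\rangle\,q_{\psi,u}(Q_x,y)_m .$$
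This is jointly continuous in $(y,y')$ and linear in $y'$. By Kakutani's fixed point theorem, each state $x$ has a forecast satisfying
$$y\in\arg\max_{y'\in\mathcal Y}F_{x,y}(y').\tag{5}$$

For failure probability $\delta$, set $\delta'=\delta/(2H|\mathcal G|^2)$ and $n=\lceil81d^2\eta^{-2}\ln(2N/\delta')\rceil$.

**Algorithm 1: `Match`$(h,Q,W)$**, given samples $(j_t,x_t)_{t\le2n}$ for step $h$.

1. Let $\lambda_1$ be uniform. For $t=1,\dots,n$, let $y_t(x)$ solve (5) for $\lambda_t$ at each $x$. Update $\lambda_{t+1}(\ell)\propto\lambda_t(\ell)\exp\big(\gamma\,\ell(j_t,x_t,y_t(x_t))\big)$, where $\gamma=\sqrt{(\ln N)/n}\,/(2d)$.
2. For each $(\psi,u)$, define the decision rule $\rho_{\psi,u}$: at state $x$, draw $t$ uniformly from $[n]$ and apply the best-of-two rule with forecast $y_t(x)$.
3. For each such rule, compute $\widehat T(\rho)=\frac dn\sum_{t=n+1}^{2n}e_{j_t}Q(x_t,\rho)^\top$.
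4. Search for $K$ of these rules, $\rho_1,\dots,\rho_K$, and distributions $\nu(\cdot|\phi)$ on $[K]$, such that
$$\sum_c\nu(c|\phi)\widehat T(\rho_c)^\top\phi\succeq W^\top\phi-9\eta\qquad\text{for all }\phi\in\mathcal N .$$
5. If there are none, reject. Otherwise return them, extending $\nu$ to $\mathcal Z$ by using a nearest point of $\mathcal N$.

**Algorithm 2: `ParetoMem`.**

1. Draw $2n$ samples for each $h<H$.
2. Run `Match`$(h,Q_{h+1}^W/H,W_h/H)$ once for each triple $(h,W_h,W_{h+1})$. Keep the promises for which no step rejects.
3. For each kept promise and each first decision rule $\pi_1$, form a controller. It plays $\pi_1$ at step 1. After $(x_h,a_h)$ it draws $c_{h+1}\sim\nu(\cdot|\phi(x_h,a_h))$, and at the next state it plays $\rho_{c_{h+1}}$. Both $\nu$ and the rules come from the call for step $h$.
4. Return these controllers, with certificates $\widehat v(x)=Q_1^W(x,\pi_1)-11H(H-1)\eta$.

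### 4.4 Sample and Memory Analysis

**Theorem 2** (Doubly logarithmic memory suffices). *With probability at least $1-\delta$, `ParetoMem` returns a certified $\varepsilon$-cover of $K$-state controllers, with $K$ as in Lemma 1. Its number of queries is*
$$d_1H+O\!\left(\frac{d^2H^5}{\varepsilon^2}\Big(d(d+M)\log\frac{2dH}{\varepsilon}+\log\frac1\delta\Big)\right).$$

**Corollary 1** (Memory threshold). *Fix $d,M,H,|\mathcal A|\ge2$ and $d_1\ge1$. As $\varepsilon\to0$,*
$$\log K^\star(\varepsilon)=\Theta(\log\log(1/\varepsilon)).$$
*If also $M\ge2(d-1)$, then $K_+^\star(\varepsilon)=\Theta(\log^{d-1}(1/\varepsilon))$.*

**Remark 3** (What is remembered). The memory is a randomized summary of the preceding state-action pair, and it is overwritten at every step. It can be read as a message of $O(\log\log(1/\varepsilon))$ bits from one stage to the next. The learned rules stay fixed during an episode and do not count as memory.

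**Remark 4** (Tightness). The query bound is independent of $|\mathcal S|$ and $|\mathcal A|$. We have not optimized its powers of $d$ and $H$. For general linear models, the coefficient of $\log\log(1/\varepsilon)$ lies between $\min\{d-1,\lfloor M/2\rfloor\}$ and $O(dM(d+M))$, and we do not determine it.

## 5 Conclusion

The Pareto frontier of a linear multi-agent MDP, taken over all initial states, can be learned with a number of samples independent of the state space. Doing so requires memory, although every policy on the frontier is Markov. The necessary and sufficient amount is doubly logarithmic in $1/\varepsilon$.

It remains open whether $O(\log^{d-1}(1/\varepsilon))$ memory states suffice for signed features. Other open questions are whether resets to chosen initial states can replace the simulator, and whether a given promise can be kept in polynomial time.

## Appendix A: Lower Bound Proofs

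### A.1 Proof of Theorem 1

We construct the instances, show that a successful small controller must identify hidden colors, and then show that the learner cannot identify them.

**Step 1: the instances.** Put $J=2s-1$ and $R=4k$. There are $s^k$ *start states* $l\in\{1,3,\dots,J\}^k$. The *terminal states* are
$$(b,j,i,\beta)\in[k]\times[J]\times[B]\times\{0,1\}.$$
We call $b$ the block and $j$ the level. Draw independent uniform bits $\sigma_{b,j,i}$, and give each terminal state the color $\beta\oplus\sigma_{b,j,i}$.

From $l$, either action leads to each terminal state of block $b$ and level $j$ with probability
$$c_lR^j/B\quad\text{if its color is }0,\qquad c_lR^{2l_b-j}/B\quad\text{if its color is }1.$$
The normalizer satisfies $c_l\ge1/(2kJR^{2J})$.

This law is a mixture of $k+1$ distributions. One is proportional to $R^j$ on all states of color 0. For each block, one is proportional to $R^{-j}$ on its states of color 1. The mixture weights do not depend on $\sigma$, and we use them as the features of $l$. Terminal states receive unit vectors as features, in a fixed way that uses all $k+1$ of them. Transitions at step 2 go to a fixed state.

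Rewards are paid only at terminal states at step 2. Action 1 pays 1 to agent $2b-1$, and action 0 pays $j/J$ to agent $2b$. These rewards are linear with $d_1=1$, $\theta_1=0$ and $\theta_2=1$.

Let $\pi$ be the Markov policy whose action at a terminal state equals its color. The function $V_1^\pi$ does not depend on $\sigma$. From a certified $\varepsilon$-cover, the learner can therefore select one controller $\widehat\pi$ that $\varepsilon$-dominates $\pi$.

**Step 2: a small controller must identify colors.** For start state $l$, consider the score $l_bV_{2b-1}+JV_{2b}$, where the subscripts index agents. At level $j$ of block $b$, action 1 scores $l_b$ and action 0 scores $j$. Call an action *wrong* if it has the strictly smaller score.

For a decision rule $\rho$, let $e_{j,0}$ and $e_{j,1}$ be its average probabilities of a wrong action on the two colors at this level. Its shortfall from the best possible score, divided by $c_lR^{l_b}$, is
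$$\operatorname{Loss}_{l,b}(\rho)=\sum_{j=1}^J|j-l_b|\big(R^{j-l_b}e_{j,0}+R^{l_b-j}e_{j,1}\big).\tag{6}$$
The policy $\pi$ is wrong only on color 0 below level $l_b$ and on color 1 above it. Hence
$$\operatorname{Loss}_{l,b}(\pi)\le2\sum_{t\ge1}tR^{-t}=\frac{2R}{(R-1)^2}\le\frac8{9k}.$$
The normalized loss of $\widehat\pi$ exceeds that of $\pi$ by at most
$$2J\varepsilon/c_l\le4kJ^2R^{2J}\varepsilon\le\frac1{9k},$$
because $36k^2J^2R^{2J}\le9s^2R^{4s}\le R^{6s}$.

From $l$, the controller plays a mixture of its step-2 rules $\rho_1,\dots,\rho_K$. Summing over blocks, some rule $\rho_c$ must therefore satisfy $\sum_b\operatorname{Loss}_{l,b}(\rho_c)\le1$.

If $K<s^k$, one rule satisfies this for two distinct start states $l,l'$. Exchanging them if necessary, choose $b$ with $l_b<l'_b$. Put $j=l_b+1$, so that $l_b<j<l'_b$. Let $f_0,f_1$ be the rule's average probabilities of action 1 on the two colors at $(b,j)$. Applying (6) at $l$ and at $l'$ gives $Rf_0\le1$ and $R(1-f_1)\le1$. Thus
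$$f_1-f_0\ge1/2.\tag{7}$$

**Step 3: colors cannot be identified.** The probability of a simulator response $(b,j,i,\beta)$ depends on $\sigma$ only through $\sigma_{b,j,i}$. Given the learner's observations and internal randomness, the bits at unobserved indices therefore remain independent and uniform.

For fixed $(c,b,j)$, the difference $f_1-f_0$ is an average over $i\in[B]$ of terms in $[-1,1]$. Observed indices contribute at most $1/4$. The other terms are independent and symmetric. By Hoeffding's inequality, (7) has probability at most $e^{-B/32}$.

There are fewer than $2ks^{k+1}$ triples $(c,b,j)$. The success probability, averaged over $\sigma$, is thus at most $1/2$. ∎

### A.2 Proof of Proposition 1

Use the start states and rewards above with $k=1$, but keep only one terminal state per level. Every transition at step 1 is uniform over the $J$ levels, so $d=1$. The competing controller remembers $l$ and never takes a wrong action.

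An $\varepsilon$-dominating controller has score shortfall at most $2J\varepsilon$ from each $l$, and so does one of its rules. At each level $j\ne l$, that rule is wrong with probability at most $2J^2\varepsilon<1/2$. No rule can do this for two start states, since they disagree about the wrong action at any level between them. Hence $s$ rules are needed. ∎

## Appendix B: Upper Bound Proofs

### B.1 The One-Step Problem

Let $\bar p=\frac1d\sum_j\mu_{h,j}$ be the law of the sampled state. Where $\bar p(x)>0$, put
$$y^\star(x)=\mathbb E[e_j\mid x]=\frac{\mu_h(x)}{d\,\bar p(x)}\in\mathcal C .$$

**Lemma 2** (Forecasts pass the tests). *If $(Q,W)$ is attainable, then with probability at least $1-\delta'$, every test $\ell$ satisfies*
$$\frac1n\sum_{t=1}^n\mathbb E_{(j,x)}\,\ell(j,x,y_t(x))\le3\eta,$$
*where $(j,x)$ is a fresh sample.*

*Proof.* Take $\pi$ from (1), and define $y^\pi(x)\in\mathcal Y$ by $y_a^\pi(x)=\pi(a|x)y^\star(x)$. Fix $t$, and write $\lambda=\lambda_t$ and $y=y_t(x)$. Conditional on $x$, the expectation of $\sum_\ell\lambda(\ell)\ell(j,x,y)$ is
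$$\sum\lambda_{\phi,m}(W^\top\phi)_m-dF_{x,y}(y)-d\sum\lambda_{\phi,m,\psi,u}\langle\phi,y^\star(x)\rangle\,q_{\psi,u}(Q_x,y)_m .$$
By (5), $F_{x,y}(y)\ge F_{x,y}(y^\pi(x))$. After this substitution the terms containing $q$ cancel, leaving the upper bound
$$\sum\lambda_{\phi,m}\Big[(W^\top\phi)_m-d\langle\phi,y^\star(x)\rangle Q(x,\pi)_m\Big].$$
Its average over $x\sim\bar p$ is $\sum\lambda_{\phi,m}\big((W-T(\pi))^\top\phi\big)_m$, which is at most $2\eta$ by (1).

Write $\ell_t=\ell(j_t,x_t,y_t(x_t))$. Exponential weights, with gains in an interval of length $4d$, satisfy
$$\max_\ell\sum_t\ell_t\le\sum_t\sum_\ell\lambda_t(\ell)\ell_t+\frac{\ln N}\gamma+\frac{\gamma n(4d)^2}8$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The last two terms total $3d\sqrt{n\ln N}$.

Both $\lambda_t$ and the map $y_t$ are determined before sample $t$. Apply the Azuma–Hoeffding inequality to the weighted sum and to each of the $N$ individual sums. With probability at least $1-\delta'$, each required one-sided deviation is at most $3d\sqrt{n\ln(2N/\delta')}$. Every average in the statement is then at most
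$$2\eta+9d\sqrt{\ln(2N/\delta')/n}\le3\eta.\qquad∎$$

**Lemma 3** (Guarantee for `Match`). *With probability at least $1-2\delta'$, the following both hold. If $(Q,W)$ is attainable, `Match` does not reject. If it does not reject, then*
$$\sum_c\nu(c|\phi)T(\rho_c)^\top\phi\succeq W^\top\phi-11\eta\qquad\text{for all }\phi\in\mathcal Z.\tag{8}$$

*Proof.* Condition on the first $n$ samples. Each coordinate of $\widehat T(\rho)^\top\phi$ is an average of independent variables in $[-d,d]$, and is unbiased for the corresponding coordinate of $T(\rho)^\top\phi$. By Hoeffding's inequality, with probability at least $1-\delta'$ all these estimates are within $\eta$, for all rules $\rho_{\psi,u}$ and all $\phi\in\mathcal N$.

On this event, any returned solution has error at most $10\eta$ on $\mathcal N$. The entries of $T(\rho)-W$ lie in $[-1,1]$, so passing from $\mathcal N$ to $\mathcal Z$ adds at most $\eta$. This proves (8).

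Now assume attainability and the event of Lemma 2. Use the types $\tau=(x,t)$, with $\omega_\tau=d\bar p(x)/n$, $y_\tau=y_t(x)$ and $Q_\tau=Q_x$. For $\phi\in\mathcal N$, the two kinds of tests give
$$\sum_\tau\omega_\tau\sum_a\langle\phi,y_{\tau,a}\rangle Q_\tau(a)\succeq W^\top\phi-3\eta,$$
$$T(\rho_{\psi,u})^\top\phi\succeq\sum_\tau\omega_\tau\langle\phi,\bar y_\tau\rangle\,q_{\psi,u}(Q_\tau,y_\tau)-3\eta .$$
Lemma 1 therefore supplies $K$ rules with
$$\max_{c\le K}\upsilon^\top(T(\rho_c)-W)^\top\phi\ge-7\eta\qquad(\phi\in\mathcal N,\ \upsilon\in\mathcal U).$$
Since $\|(T(\rho_c)-W)^\top\phi\|_\infty\le d$, the bound $-8\eta$ holds for all $\upsilon\in\Delta^M$. By the minimax theorem, each $\phi\in\mathcal N$ has a mixture of these rules with error at most $8\eta$ in every coordinate. Its estimated error is at most $9\eta$, so the search succeeds. ∎

### B.2 Proof of Theorem 2

By a union bound, Lemma 3 holds for all triples $(h,W_h,W_{h+1})$ with probability at least $1-\delta$. We work on this event.

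**Step 1: the certificates are valid.** Fix a returned controller $\widehat\pi$. The law of its next memory state depends only on $(h,x_h,a_h)$, so $Q_h^{\widehat\pi}(x,a)$ is well defined. We claim that
$$Q_h^{\widehat\pi}\succeq Q_h^W-11H(H-h)\eta .$$
For $h=H$, both sides equal $r_H$. If the claim holds at $h+1$, then (8), multiplied by $H$, gives
$$Q_h^{\widehat\pi}\succeq r_h+W_h^\top\phi-11H\eta-11H(H-h-1)\eta .$$
Since $Q_h^{\widehat\pi}\succeq0$, clipping $r_h+W_h^\top\phi$ preserves this inequality. At $h=1$ we obtain $V_1^{\widehat\pi}\succeq\widehat v$.

**Step 2: every Markov policy is covered.** Given $\pi$, round the entries of each $W_h^\pi$ down to obtain $W_h\in\mathcal G$. Since $\|\phi\|_1\le d$, both $(W_h-W_h^\pi)^\top\phi$ and $Q_h^W-Q_h^\pi$ are at most $H\eta$ in absolute value, coordinatewise. Hence $\pi_{h+1}$ satisfies (1) at step $h$, and the promise is kept. With first rule $\pi_1$, its certificate satisfies
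$$\widehat v\succeq V_1^\pi-H\eta-11H(H-1)\eta\succeq V_1^\pi-\varepsilon .$$

**Step 3: the number of queries.** The algorithm uses at most $d_1H+2nH$ queries. We have $\ln N=O((d^2+M)\log(d/\eta))$ and $\ln|\mathcal G|=O(dM\log(d/\eta))$. Substituting these into $n$ gives the stated bound. ∎

### B.3 Proof of Corollary 1

The upper bounds follow from Theorem 2. For the lower bounds, apply Theorem 1 with
$$k=\min\{d-1,\lfloor M/2\rfloor\},\qquad s=\left\lfloor\frac{\ln(1/\varepsilon)}{6\ln(4k)}\right\rfloor .$$
Pad the instances to the required parameters with duplicate actions, zero-reward agents and steps, and unused reward coordinates. Extra transition coordinates are assigned to isolated states. Since $B$ can be arbitrarily large, $K^\star(\varepsilon)\ge K_+^\star(\varepsilon)\ge s^k$. ∎

## Appendix C: Covering Number Bounds

### C.1 A Coreset for Two Linear Functionals

The following is a version of the construction of Edwards and Varadarajan (2005). We prove the form that we need.

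**Lemma 4.** *Let $Y\subset\mathbb R^p$ be finite, with Euclidean norms at most $r_1$. Let $0<r_0<r_1$ and $s=\lceil\log_2(r_1/r_0)\rceil$. There is $Y_0\subseteq Y$ with $|Y_0|\le(2s^2)^{2p}$ such that, for all linear functionals $f_0,f_1$ of norm at most $b$,*
$$\max_Y\min(|f_0|,|f_1|)\le3^p\max_{Y_0}\min(|f_0|,|f_1|)+br_0 .$$
*An empty maximum is taken to be zero.*

*Proof.* We build a tree whose nodes are triples $(Y',U_0,U_1)$, where $Y'\subseteq Y$ and $U_0,U_1$ are subspaces. The root is $(Y,\{0\},\{0\})$.

At a node, discard the points within distance $r_0$ of either subspace. Split the rest into at most $s^2$ classes, according to the dyadic intervals containing their two distances. From each nonempty class $Y''$, choose a point $v$ and add it to $Y_0$. Create the two children
$$(Y'',U_0+\mathbb Rv,U_1)\qquad\text{and}\qquad(Y'',U_0,U_1+\mathbb Rv).$$
Each step increases $\dim U_0+\dim U_1$ by one, and a node with some $U_i=\mathbb R^p$ has no children. Nodes with children thus have depth at most $2p-2$, which gives the size bound.

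Fix $f_0,f_1$, and let $m_0=\max_{Y_0}\min(|f_0|,|f_1|)$. Follow a point $\xi\in Y$ down the tree. At each node, take the class of $\xi$, and choose a child that adds $v$ to a subspace $U_i$ with $|f_i(v)|\le m_0$. Let $P_i$ be the orthogonal projection onto $U_i$. We claim that along this path,
$$|f_i(P_i\xi')|\le(3^{\dim U_i}-1)m_0\qquad\text{for all }\xi'\in Y'\text{ and }i=0,1 .$$

This holds at the root. Suppose $v$ is added to $U_i$, which has dimension $t$, and put $v^\perp=v-P_iv$. Then $|f_i(v^\perp)|\le3^tm_0$. For $\xi'$ in the class of $v$, the projection changes by $cv^\perp$, where
$$|c|\le\frac{\operatorname{dist}(\xi',U_i)}{\operatorname{dist}(v,U_i)}\le2 .$$
The new bound is $(3^t-1+2\cdot3^t)m_0=(3^{t+1}-1)m_0$, which proves the claim.

Eventually $\xi$ is discarded because it lies within $r_0$ of some $U_i$. At that node, $|f_i(\xi)|\le3^pm_0+br_0$. ∎

### C.2 Proof of Lemma 1

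We first compare gains and losses at a single type. We then bound the total importance of the types, and use this bound to group the pairs $(\phi,\upsilon)$.

**Step 1: one type.** Fix $\tau$, $\phi\in\mathcal N$, $\psi\in\Psi$ and $\upsilon,u\in\mathcal U$. Write
$$\alpha_a=\langle\phi,y_{\tau,a}\rangle,\qquad\beta_a=\langle\psi,y_{\tau,a}\rangle,\qquad g_a=\upsilon^\top Q_\tau(a),$$
and let $\alpha=\sum_a\alpha_a$ and $\beta=\sum_a\beta_a$. Draw $a,a'$ independently with probabilities $\beta_a/\beta$. Put $\bar g=\mathbb Eg_a$ and
$$D_\tau(\psi,\upsilon)=\omega_\tau\beta\,\mathbb E|g_a-g_{a'}|,\qquad D(\psi,\upsilon)=\sum_\tau D_\tau(\psi,\upsilon).$$

Let $G_\tau$ be the contribution of $\tau$ to the sum on the left of (4), minus its contribution to the sum on the right. Abbreviating $q=q_{\psi,u}(Q_\tau,y_\tau)$,
$$G_\tau=\omega_\tau\Big[\alpha(\upsilon^\top q-\bar g)-\sum_a\alpha_a(g_a-\bar g)\Big].$$
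The chosen action's value differs from $(g_a+g_{a'})/2$ by $|g_a-g_{a'}|/2$. Hence $|\upsilon^\top q-\bar g|\le\frac12\mathbb E|g_a-g_{a'}|$. Jensen's inequality also gives $\mathbb E|g_a-\bar g|\le\mathbb E|g_a-g_{a'}|$. Therefore
$$G_\tau\ge-\tfrac32dD_\tau(\psi,\upsilon)\qquad\text{whenever }\alpha_a\le d\beta_a\text{ for all }a.\tag{9}$$

Call $\tau$ *good* if $|\alpha_a-\beta_a|\le\beta_a/6$ for all $a$, and $u$ and $\upsilon$ order its actions identically. For a good type, $\upsilon^\top q-\bar g=\frac12\mathbb E|g_a-g_{a'}|$. Since $\sum_a\beta_a(g_a-\bar g)=0$, we can replace $\alpha_a$ by $\alpha_a-\beta_a$ in the last sum in $G_\tau$. This gives
$$G_\tau\ge\Big(\frac5{12}-\frac16\Big)D_\tau(\psi,\upsilon)=\frac14D_\tau(\psi,\upsilon).\tag{10}$$

Suppose now that there are numbers $w_\tau\ge0$ for which:

- (a) $D_\tau(\psi,\upsilon)\le w_\tau(D(\psi,\upsilon)+\eta)$ for every type;
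- (b) $\alpha_a\le d\beta_a$ for every type and action;
- (c) the types that are not good have total $w$-weight at most $1/(8d)$.

Then (9) and (10) imply
$$\sum_\tau G_\tau\ge\frac D4-2d\sum_{\tau\text{ not good}}D_\tau\ge\frac D4-\frac{D+\eta}4\ge-\eta,$$
which is (4). It remains to arrange (a)–(c) using few pairs $(\psi,u)$.

**Step 2: total sensitivity.** Define
$$w_\tau=\max_{(\psi,\upsilon)\in\Psi\times\mathcal U}\frac{D_\tau(\psi,\upsilon)}{D(\psi,\upsilon)+\eta},\qquad\Gamma=\sum_\tau w_\tau,$$
so that (a) holds. To bound $\Gamma$, introduce
$$E_\tau(\psi,\upsilon)=\omega_\tau\sum_{a,a'}\min(\beta_a,\beta_{a'})|g_a-g_{a'}| .$$
We have $\beta_a\beta_{a'}/\beta\le\min(\beta_a,\beta_{a'})$. Also, each summand is at most $\beta_a|g_a-\bar g|+\beta_{a'}|g_{a'}-\bar g|$. Consequently,
$$D_\tau\le E_\tau\le2|\mathcal A|D_\tau.\tag{11}$$

Let $Y\subset\mathbb R^{dM}$ consist of the points
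$$\xi=\frac{\psi\otimes\upsilon}{D(\psi,\upsilon)+\eta},\qquad(\psi,\upsilon)\in\Psi\times\mathcal U .$$
Their norms are at most $r_1=\sqrt d/\eta$. Let $f_{\tau,a,a'}$ be the linear functional given by $y_{\tau,a}\otimes(Q_\tau(a)-Q_\tau(a'))$. Its norm is at most $\sqrt M$, and
$$\frac{E_\tau(\psi,\upsilon)}{D(\psi,\upsilon)+\eta}=\omega_\tau\sum_{a,a'}\min\big(|f_{\tau,a,a'}(\xi)|,\ |f_{\tau,a',a}(\xi)|\big).\tag{12}$$

Apply Lemma 4 with $r_0=1/(d\sqrt M|\mathcal A|^2)$, and bound each maximum over $Y_0$ by a sum. Using $D_\tau\le E_\tau$, we get
$$w_\tau\le3^{dM}\sum_{\xi\in Y_0}\omega_\tau\sum_{a,a'}\min\big(|f_{\tau,a,a'}(\xi)|,\ |f_{\tau,a',a}(\xi)|\big)+\frac{\omega_\tau}d .$$
For each $\xi$, the quantities (12) sum over $\tau$ to at most $2|\mathcal A|$, by (11). Since $\log(r_1/r_0)=O(L)$, it follows that
$$\Gamma\le2|\mathcal A|3^{dM}|Y_0|+1\le|\mathcal A|\,L^{O(dM)}.\tag{13}$$

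**Step 3: grouping the parameters.** Let $I=\lceil\log_{7/6}(d/\kappa)\rceil=O(L)$. For each $\tau$, give weight $w_\tau$ to each of the half-spaces
$$\{\phi:\langle\phi,y_{\tau,a}\rangle\ge(6/7)^i\langle\mathbf 1,y_{\tau,a}\rangle\},\qquad a\in\mathcal A,\ 0\le i\le I,\tag{14}$$
$$\{\upsilon:\upsilon^\top Q_\tau(a)\ge\upsilon^\top Q_\tau(a')\},\qquad a,a'\in\mathcal A.\tag{15}$$
The two families have total weights $\Gamma|\mathcal A|(I+1)$ and $\Gamma|\mathcal A|^2$.

Apply Lemma 5 with $\vartheta=1/(8d(d+1))$ to partition $\mathcal N$ using (14), and $\mathcal U$ using (15). For each class of $\mathcal N$, let $\psi$ be the average of a barycentric spanner of that class. For each class of $\mathcal U$, let $u$ be any member. By Lemma 5 and (13), the number of resulting pairs obeys (3).

Take any $(\phi,\upsilon)$, and let $(\psi,u)$ represent its classes. The point $\phi$ is a combination of at most $d$ spanner points, with coefficients in $[-1,1]$. Each spanner point is nonnegative on $\mathcal C$. Hence $\langle\phi,y\rangle\le d\langle\psi,y\rangle$ for all $y\in\mathcal C$, which is (b).

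Suppose that none of the half-spaces belonging to $\tau$ separates $\phi$ from a spanner point, or $\upsilon$ from $u$. By (2), for each action $a$, the values of $\langle\cdot,y_{\tau,a}\rangle$ at $\phi$ and at the spanner points lie in one interval with endpoint ratio $7/6$, or are all zero. The same is then true of $\alpha_a$ and $\beta_a$, so $\tau$ is good. The remaining types have total weight at most $(d+1)\vartheta=1/(8d)$. This is (c), and completes the general case.

**Step 4: nonnegative models.** Let $b_1,\dots,b_d$ generate $\mathcal C$. Partition $\mathcal N$ according to the intervals of the geometric grid $(6/7)^i$ that contain the $d$ ratios
$$\frac{\langle\phi,b_j\rangle}{\langle\mathbf 1,b_j\rangle}\in[\kappa/d,1].$$
The vector $\mathbf 1=\sum_x\mu_h(x)$ is a nonnegative combination of the $b_j$, and $\langle\phi,\mathbf 1\rangle/\langle\mathbf 1,\mathbf 1\rangle=1/d$. At least one ratio is therefore at least $1/d$. This leaves $O(d\log(2d))\,(I+1)^{d-1}$ possible classes.

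Choose any member $\psi$ of each class. For $\phi$ in that class and all $y\in\mathcal C$,
$$|\langle\phi,y\rangle-\langle\psi,y\rangle|\le\langle\psi,y\rangle/6,$$
because this holds for every generator. Thus every type satisfies the first condition for being good. Condition (b) also holds: either $d\ge2$, or $d=1$ and $\phi=\psi$.

For this fixed $\psi$, redefine $w_\tau$ by maximizing only over $\upsilon\in\mathcal U$, so that (a) still holds. Each $D_\tau(\psi,\cdot)$ is a seminorm on $\mathbb R^M$. Let $\xi_1,\dots,\xi_{M'}$, with $M'\le M$, be a barycentric spanner of the points $\upsilon/(D(\psi,\upsilon)+\eta)$. Then $w_\tau\le\sum_iD_\tau(\psi,\xi_i)$. Since $D(\psi,\xi_i)\le1$, we obtain $\sum_\tau w_\tau\le M$.

Finally, apply Lemma 5 to (15), with $\vartheta=1/(8d)$. It splits $\mathcal U$ into a number of classes bounded in terms of $d,M,|\mathcal A|$ alone. Choosing one $u$ per class gives (c). The total number of pairs is at most $C(d,M,|\mathcal A|)L^{d-1}$. ∎

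## Appendix D: Auxiliary Results

**Lemma 5** (Partitioning by half-spaces). *Take finitely many sets $\{f\ge0\}$, with $f$ affine on $\mathbb R^p$, carrying nonnegative weights of total $\Omega$. For $\vartheta>0$, every finite subset of $\mathbb R^p$ has a partition into at most*
$$e(p+1)\big(2e\max\{1,2\Omega/\vartheta\}\big)^p$$
*classes, such that the sets separating any two points of a class have total weight at most $\vartheta$.*

*Proof.* If $\Omega\le\vartheta$, use one class. Otherwise regard points as Boolean functions on the given sets. This class has VC dimension at most $p$, because any $p+1$ affine functions have a nontrivial linear combination that is constant, which excludes a sign pattern.

Haussler (1995) showed that a Boolean class of VC dimension at most $p$ has at most $e(p+1)(2e/\zeta)^p$ members that are pairwise $\zeta$-separated in $L_1$ of a probability measure, for $\zeta\in(0,1]$. Normalize the weights, take a maximal separated set with $\zeta=\vartheta/(2\Omega)$, and assign each point to a nearest member. ∎

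**Lemma 6** (Barycentric spanners; Awerbuch and Kleinberg, 2008). *Every finite subset of $\mathbb R^p$ contains a basis of its span in which every member has coefficients in $[-1,1]$.*

*Proof.* Choose a basis with the largest absolute determinant and apply Cramer's rule. ∎
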